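# THE NOVELTY TRAP WITH CORRELATED CONSTRUCTS: WHEN ONE BOUNDARY BECOMES MANY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeating an idea can be worth more than proposing a new one when proposals are measured with noise. For uncorrelated constructs, Anonymous (2026) proved that a single reliability boundary $\rho_0$ separates the settings that favour independent restarts from those that favour a no-repeat rule. We allow an arbitrary correlation matrix $\Sigma$. We keep the linear model with independent errors of common reliability, and require only that the prior never favours a weaker construct over a stronger one. Restarts then win at every reliability below $\rho_0/(1+C\|\Sigma-I\|)$, and the boundary remains unique if $\|\Sigma-I\|\le 1/15$. In general the ranking can reverse many times, and we determine how many. Over all such models with condition number at most $\chi$, the largest number of reversals is $\Theta(\sqrt\chi\log\chi)$ as $\chi\to\infty$. The constants do not depend on the budget, the number of constructs, the utilities or the prior. The lower bound is a worst case, attained with nearly equal utilities and very low reliabilities.

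## 1 INTRODUCTION

An agent with a fixed number of proposals can spend them on distinct ideas or let good ideas recur. Anonymous (2026) models these policies as weighted sampling without and with replacement. Proposition 3 of that paper, which we call the *orthogonal theorem*, shows that repetition wins exactly when reliability lies below one boundary. That region is called the *novelty trap*.

The proof writes the value of a hypothesis set as a sum over constructs, which requires the constructs to be uncorrelated. The same paper reports that its data are far from meeting this assumption. Consider raised guidance and an improving order book. Measuring one partly measures the other, so even a no-repeat policy buys repeated measurements. A construct can also become more valuable once a correlated construct has been measured. The value no longer splits into a sum, and the original monotonicity argument does not apply.

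We analyse the comparison for general correlations, under the remaining assumptions of that model and a prior aligned with utility. There are three contributions:

- **The trap persists.** Correlation can shrink it by at most a factor $1+C\|\Sigma-I\|$, and this order is sharp. The boundary stays unique when $\|\Sigma-I\|\le1/15$ (Theorem 1).
- **The number of boundaries has an exact worst-case order.** It is $\sqrt\chi\log\chi$ for large condition number $\chi$ (Theorem 2).
- **Unrestricted correlation permits any finite pattern of winners.** In particular, successive rounds of annotation can reverse the ranking repeatedly (Proposition 1).

## 2 RELATED WORK

**Repetition and redundancy.** The closest result is the orthogonal theorem, and the model is taken from Anonymous (2026). Binois et al. (2019) study replication against exploration in sequential Gaussian-process design. Xia & Wang (2026) give a geometric account of redundancy among hypotheses. Our question concerns two fixed random policies as the noise level varies. We know of no earlier bound on their number of reversals under correlation.

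**Sampling with and without replacement.** Hoeffding (1963) compared the two schemes for uniform weights, and Theorem 1(c) uses his convexity argument. Yu (2012) compares the inclusion probabilities of weighted schemes. Ben-Hamou et al. (2018) order their linear statistics when weights and values are aligned. We use their coupling, which develops that of Luh & Pippenger (2014). Our objective is a matrix function of the counts, so those comparisons do not determine its sign.

**Counting zeros.** Borwein et al. (1999; 2013) obtain square-root bounds on the zeros of polynomials with restricted coefficients. We borrow the method of testing many vanishing conditions against an extremal polynomial. Our test polynomial is the Chebyshev residual familiar from iterative solvers (Saad, 2003). The additional work is to show that sampling rules out excessive cancellation, and to construct sampling models that attain the bound.

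## 3 REPETITION AND COVERAGE UNDER CORRELATION

**Constructs and measurements.** Standardised constructs $F_1,\dots,F_N$ have correlation matrix $\Sigma$. Their correlations with the standardised outcome are the utilities $u_i>0$. Each proposal measures one construct with an additive error. Errors are independent of each other, the constructs and the outcome, and have variance $s=(1-\rho)/\rho$, where $\rho\in(0,1]$ is the reliability. Value is the population $R^2$ of the best linear predictor. This is the model of Anonymous (2026) without its assumption (A1), $\Sigma=I$.

Suppose construct $i$ is proposed $m_i$ times. Let $A=\{i:m_i>0\}$ and $M=\operatorname{diag}(m_i)_{i\in A}$. Differences between measurements of one construct are uncorrelated with the outcome and with the construct means, so

$$V(m)=u_A^\top(\Sigma_A+sM^{-1})^{-1}u_A. \tag{1}$$

A pseudoinverse is used if $s=0$ and $\Sigma_A$ is singular. Rescaling $u$ does not affect any comparison. Any positive vector in the range of $\Sigma$ is a valid utility vector after rescaling.

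**Policies.** The budget satisfies $2\le K<N$. The prior has $p_i>0$ and is *aligned*: $p_i>p_j$ implies $u_i\ge u_j$. This includes the priors $p_i\propto u_i^\kappa$, $\kappa\ge0$, of the orthogonal theorem. Restarts produce $m\sim\operatorname{Multinomial}(K,p)$. The no-repeat policy makes $K$ successive draws from $p$ restricted to unused constructs, producing a set $S$. Put

$$\Delta(\rho)=\mathbb EV(m)-\mathbb EV(\mathbf 1_S),\qquad \epsilon=\|\Sigma-I\|,$$

where $\|\cdot\|$ is the operator norm. Let $\rho_0\in[0,1)$ be the boundary for the same $u,p,K$ with $\Sigma$ replaced by $I$. It is positive if $p_i\propto u_i^\kappa$, $\kappa>0$ and $u$ is nonconstant (Anonymous, 2026). Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Persistence of the boundary).** *In the model above, with any aligned prior:*

*(a) $\Delta(\rho)>0$ if $(1+C\epsilon)\rho<\rho_0$, and $\Delta(\rho)<0$ if $(1-C\epsilon)\rho>\rho_0$.*

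*(b) If $\epsilon\le1/15$, there is $\rho_\Sigma\in[0,1]$ such that $\Delta>0$ on $(0,\rho_\Sigma)$ and $\Delta<0$ on $(\rho_\Sigma,1]$.*

*(c) If $p$ is uniform or $\rho=1$, then $\Delta\le0$.*

At $\epsilon=0$ this recovers the single boundary of the orthogonal theorem. The error in (a) is relative, so the bound remains informative when $\rho_0$ is tiny. Appendix A shows that the factor $1+C\epsilon$ has the right order for large $\epsilon$.

**Theorem 2 (Number of boundaries).**

*(a) If the prior is aligned and $\Sigma$ is positive definite with condition number at most $\chi$, then $\Delta$ has at most $C\sqrt\chi\log(2\chi)$ zeros in $(0,1]$.*

*(b) For every sufficiently large $\chi$, some finite model with condition number at most $\chi$ has at least $c\sqrt\chi\log\chi$ sign changes of $\Delta$. Its prior has the form $p_i\propto u_i^\kappa$ for some $\kappa>0$, and its pairwise correlations can be made arbitrarily small.*

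Thus small pairwise correlations do not guarantee a single boundary. The condition in Theorem 1(b) concerns their combined effect. If the condition number is unrestricted, reversals can also be placed at will or made large.

**Proposition 1 (Prescribed reversals).** *Among models with $p_i\propto u_i^\kappa$, with $\kappa>0$ and positive definite $\Sigma$ free to vary:*

*(a) Any prescribed strict signs of $\Delta$ at finitely many reliabilities in $(0,1)$ can be attained.*

*(b) For any $n$ and $L>1$, some model has $n$ increasing reliabilities at which $\mathbb EV(m)/\mathbb EV(\mathbf 1_S)$ is alternately above $L$ and below $1/L$.*

Proofs are given in Appendices A–C.

**Consequences for annotation.** In Anonymous (2026), averaging $k$ annotations gives reliability $r_k=\rho_{op}k\rho_a/\{1+(k-1)\rho_a\}$, where $\rho_a$ and $\rho_{op}$ are the annotation and operationalisation reliabilities. For $0<\rho_a<1$ this increases strictly with $k$. If $\epsilon\le1/15$, additional annotation therefore reverses the ranking at most once. Without a restriction on $\Sigma$, the winners at $k=1,\dots,n$ can form any sequence.

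## 4 DISCUSSION AND LIMITATIONS

**Implications for research agents.** Correlation cannot eliminate a trap that exists in the orthogonal model, although it can move the trap to lower reliabilities. Locating one crossover need not determine the better policy at other reliabilities.

**Limitations.** The results retain independent errors, common reliability and population regression. The constant $1/15$ is not claimed to be optimal. It is too small to cover the correlations reported for the benchmark in Anonymous (2026). The examples for Theorem 2(b) have large $\kappa$, nearly equal utilities, very low reliabilities and small margins. We do not determine the worst case at a fixed $\kappa$.

**Conclusion.** In this model, a single boundary survives weak correlation uniformly in the size of the problem. For large condition number $\chi$, the worst-case number of boundaries has order $\sqrt\chi\log\chi$.

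## A PERSISTENCE OF THE BOUNDARY

**Cited inequalities.** We use the following results.

- *Aligned sampling* (Ben-Hamou et al., 2018, Theorem 1, applied to the identity function). For an aligned prior, $\mathbb E\sum_{i\in S}u_i^2\le K\sum_ip_iu_i^2$.
- *Efron–Stein* (Boucheron et al., 2013, Theorem 3.1). If $\phi$ is a function of independent variables and $\phi_l$ does not depend on the $l$-th, then $\operatorname{Var}\phi\le\sum_l\mathbb E(\phi-\phi_l)^2$.
- *Polynomial inequalities* (Borwein & Erdélyi, 1995). Let $P$ be real of degree at most $n$, let $\|P\|$ be its supremum norm on $[0,b]$, and let $T_n$ be the Chebyshev polynomial.
  - Markov: $\|P'\|\le2n^2\|P\|/b$.
  - Remez: if $|P|\le1$ on $[0,b]$ outside a set of length $l<b$, then $\|P\|\le T_n\big(\frac{b+l}{b-l}\big)$.
  - Bernstein: for $z\in\mathbb C$, $|P(z)|\le\|P\|\max_\pm|\sqrt{1-z/b}\pm\sqrt{-z/b}|^{2n}\le\|P\|e^{2n\sqrt{|z|/b}}$.

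**Setup.** Write $\Sigma=I+D$. Then $D_{ii}=0$ and $\sum_jD_{ij}^2\le\epsilon^2$. A set subscript restricts a vector or selects a principal submatrix. Vectors are extended by zero when needed, and $|\cdot|$ is the Euclidean norm.

Let $Z_1,Z_2,\dots$ be independent draws from $p$, and put $A_r=\{Z_1,\dots,Z_r\}$. Take $m$ to be the counts of the first $K$ draws and $S$ to be the first $K$ distinct values. These have the required laws, and $A=A_K\subseteq S$. Define

$$J=\{i:m_i\ge2\},\qquad B=S\setminus A,\qquad U_J=\mathbb E|u_J|^2,\qquad U_B=\mathbb E|u_B|^2,$$

$$x_i=\min(Kp_i,1),\qquad X=\sum_ix_i^2u_i^2,\qquad w=|(Du_A)_S|.$$

Both $U_J$ and $U_B$ are positive. The first lemma bounds the effect of correlation by the utility of the constructs on which the policies differ.

**Lemma 1 (Correlation and repeats).**

*(i) $X/4\le U_J\le X$.*

*(ii) For every integer $k\ge1$, $\mathbb Ew^2\le\epsilon^2\{(3k+2)X+U_B/k\}$. In particular, $\mathbb Ew^2\le\epsilon^2(20U_J+U_B)$.*

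*(iii) If $\Sigma$ is invertible and $\beta=\Sigma_A^{-1}u_A$, then $X\le8(1+\epsilon)^2\,\mathbb E|\beta_J|^2$.*

*Proof.* (i) A union bound gives $\Pr(m_i\ge2)\le x_i^2$. Also,

$$\Pr(m_i\ge2)=K(K-1)p_i^2\int_0^1t(1-p_it)^{K-2}dt.$$

This probability increases with $p_i$, while its ratio to $p_i^2$ does not increase. It therefore suffices to prove the lower bound at $p_i=y:=1/K$. There,

$$\log\Pr(m_i\le1)=\log2-1+\sum_{j\ge1}\Big\{\frac1{j(j+1)}-\frac1{j2^j}\Big\}y^j.$$

The coefficients are nonnegative, so $\Pr(m_i\le1)$ is at most its value $3/4$ at $y=1/2$.

(ii) Put $\phi_j(T)=(Du_T)_j$, and let $r\le K$. The vector of means $\mathbb E\phi_j(A_r)$ has norm at most $\epsilon\sqrt X$, because $\Pr(i\in A_r)\le x_i$. Deleting a draw changes $A_r$ only if its construct was drawn exactly once. Efron–Stein therefore gives $\operatorname{Var}\phi_j(A_r)\le\sum_iD_{ij}^2x_iu_i^2$.

Alignment implies $(x_i-x_j)(x_iu_i^2-x_ju_j^2)\ge0$, that is,

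$$x_ix_j(u_i^2+u_j^2)\le x_i^2u_i^2+x_j^2u_j^2.$$

Multiplying by $D_{ij}^2$ and summing gives $\sum_{i,j}D_{ij}^2x_ix_ju_i^2\le\epsilon^2X$. Hence

$$\sum_jx_j\,\mathbb E\phi_j(A_r)^2\le2\epsilon^2X. \tag{2}$$

Take $k+1$ consecutive batches of $K$ draws, numbered $0,\dots,k$, and let $A^+=A_{(k+1)K}$. We have

$$\mathbb E[\mathbf 1\{j\in A^+\}\phi_j(A)^2]\le x_j\{\mathbb E\phi_j(A_{K-1})^2+k\,\mathbb E\phi_j(A)^2\}.$$

This is immediate if $x_j=1$. Otherwise take a union bound over the position at which $j$ occurs, and use $D_{jj}=0$.

Let $\mathcal F$ be the event that $A^+$ has fewer than $K$ elements. Outside $\mathcal F$ we have $S\subseteq A^+$, so (2) gives $\mathbb E[w^2\mathbf 1_{\mathcal F^c}]\le2(k+1)\epsilon^2X$.

On $\mathcal F$ use $w\le\epsilon|u_A|$. Let $T_l$ be the set of constructs occurring in batch $l$ and no other batch. On $\mathcal F$, the sets $T_1,\dots,T_k$ are disjoint subsets of $B$. The event is invariant under permuting batches, so $\mathbb E[|u_{T_0}|^2\mathbf 1_{\mathcal F}]\le U_B/k$. Independence of the batches gives $\mathbb E|u_{A\setminus T_0}|^2\le kX$. Adding the three contributions proves (ii).

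(iii) A superscript minus refers to the first $K-1$ draws. By exchangeability,

$$\mathbb E|\beta_J|^2=K\,\mathbb E\Big[\mathbf 1\{m_{Z_K}\ge2\}\frac{\beta_{Z_K}^2}{m_{Z_K}}\Big]=\mathbb E\sum_{j\in A^-}\frac{Kp_j}{m_j^-+1}(\beta_j^-)^2.$$

The function $1-(1-p)^{K-1}$ is increasing, concave, and at least $1/2$ at $p=1/K$. Thus $\Pr(i\in A^-)\ge x_i/2$. With $v_i=x_iu_i$, it follows that

$$X/2\le\mathbb E[v_{A^-}^\top u_{A^-}]=\mathbb E\sum_{j\in A^-}\beta_j^-(\Sigma v_{A^-})_j.$$

Apply Cauchy–Schwarz with weights $Kp_j/(m_j^-+1)$. The first squared factor is $\mathbb E|\beta_J|^2$. For the second, use $m_j^-+1\le2m_j^-$ on $A^-$ and condition on each position at which $j$ occurs:

$$\mathbb E\sum_{j\in A^-}\frac{m_j^-+1}{Kp_j}(\Sigma v_{A^-})_j^2\le2\,\mathbb E|v+Dv_{A_{K-2}}|^2\le2(1+\epsilon)^2X.$$

Rearranging proves (iii). □

**Lemma 2 (Gain and loss).** *Suppose $\rho\epsilon<1$. Put $\Lambda_T=I+\rho D_T$ and*

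$$z=\Lambda_A^{-1}u_A,\qquad d=\Lambda_S^{-1}u_S-z,\qquad Q=(M_J-I)^{-1}+\rho(\Sigma_A\Lambda_A^{-1})_J,$$

$$g=z_J^\top Q^{-1}z_J,\qquad \ell=d^\top\Lambda_Sd.$$

*Then $\Delta(\rho)=\rho f(\rho)$, where $f=(1-\rho)\mathbb Eg-\mathbb E\ell$. With $\hat w=w/(1-\rho\epsilon)$,*

$$|z-u_A|\le\rho\hat w,\qquad |(Dz)_S|\le\hat w,\qquad \Lambda_Sd=u_B-\rho(Dz)_B, \tag{3}$$

$$\|Q-(M_J-I)^{-1}-\rho I\|\le\rho\epsilon. \tag{4}$$

*Proof.* Formula (1) reads $V(m)=\rho u_A^\top\{\Lambda_A-(1-\rho)(I-M^{-1})\}^{-1}u_A$. Apply Woodbury's identity on the coordinates $J$, using

$$(I-M_J^{-1})^{-1}=I+(M_J-I)^{-1},\qquad I-(1-\rho)\Lambda_A^{-1}=\rho\Sigma_A\Lambda_A^{-1}.$$

This gives $V(m)-V(\mathbf 1_A)=\rho(1-\rho)g$.

The last identity in (3) follows from the definition of $d$. It implies $z^\top\Lambda_Sd=0$, so $V(\mathbf 1_S)-V(\mathbf 1_A)=\rho\ell$. The two bounds in (3) follow from $z-u_A=-\rho\Lambda_A^{-1}D_Au_A$. Finally, an eigenvalue $\lambda$ of $\Sigma_A$ gives the eigenvalue $\lambda/(1-\rho+\rho\lambda)$ of $\Sigma_A\Lambda_A^{-1}$. This lies between $1$ and $\lambda$, proving (4). □

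**Proof of Theorem 1.** *(a)* Define the positive decreasing function

$$\gamma(t)=\mathbb E\sum_{i\in J}\frac{u_i^2}{(m_i-1)^{-1}+t}.$$

For $\Sigma=I$, Lemma 2 gives $f(\rho)=(1-\rho)\gamma(\rho)-U_B$. This is strictly decreasing, nonnegative at zero by the aligned-sampling inequality, and negative at one. Its zero is $\rho_0$. Hence

$$U_B=(1-\rho_0)\gamma(\rho_0),\qquad U_J\le2\gamma(\rho_0). \tag{5}$$

Now let $\epsilon>0$. Taking $C\ge2$ in the theorem, either hypothesis implies $\rho\epsilon\le1/2$, and the second implies $\epsilon\le1/2$.

Write $g=\max_v\{2v^\top z_J-v^\top Qv\}$. By (3),

$$2|v^\top(z_J-u_J)|\le4\rho|v|w\le\rho\epsilon|v|^2+4\rho w^2/\epsilon.$$

Together with (4), this gives

$$\gamma(\rho+2\rho\epsilon)-\frac{4\rho}\epsilon\mathbb Ew^2\le\mathbb Eg\le\gamma(\rho-2\rho\epsilon)+\frac{4\rho}\epsilon\mathbb Ew^2,$$

where the upper bound is used only for $\epsilon\le1/2$.

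Put $r=\Lambda_Sd$. Then $\ell=r^\top\Lambda_S^{-1}r$, so $\big|\ell-|r|^2\big|\le2\rho\epsilon|r|^2$. Also $|r-u_B|\le2\rho w$. Expanding the square and using $\rho\le1/(2\epsilon)$ yields

$$\big|\ell-|u_B|^2\big|\le C\rho(\epsilon|u_B|^2+w^2/\epsilon).$$

By Lemma 1(ii) and (5), all the error terms together have expectation at most $C_1\rho\epsilon\gamma(\rho_0)$, with $C_1$ absolute. Monotonicity of $\gamma$ now gives

$$f(\rho)\ge\gamma(\rho_0)(\rho_0-\rho-C_1\rho\epsilon)\quad\text{if }\rho(1+2\epsilon)\le\rho_0,$$

$$f(\rho)\le\gamma(\rho_0)(\rho_0-\rho+C_1\rho\epsilon)\quad\text{if }\rho(1-2\epsilon)\ge\rho_0.$$

Take $C=\max(2,C_1)$.

*(b)* We show that $f'(\rho)<0$ whenever $f(\rho)\ge0$. Write $\bar g=\mathbb Eg$, $\bar\ell=\mathbb E\ell$ and $\omega^2=\mathbb Ew^2/(1-\epsilon)^2$.

We have $z'=-\Lambda_A^{-1}D_Az$ and $Q'=(\Sigma_A\Lambda_A^{-2})_J$. Extend $Q^{-1}z_J$ by zero to $A$, and let $v$ be its image under $\Lambda_A^{-1}$. Then

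$$g'=-2v^\top D_Az-v^\top\Sigma_Av\le2|v|\hat w-(1-\epsilon)|v|^2\le\frac{\hat w^2}{1-\epsilon}.$$

Differentiating $\ell=u_S^\top\Lambda_S^{-1}u_S-u_A^\top\Lambda_A^{-1}u_A$ gives $-\ell'=d^\top Dd+2d^\top Dz$. Since $D_S\preceq\epsilon\Lambda_S$ and $|d|^2\le\ell/(1-\epsilon)$, we obtain

$$f'\le-\bar g+\frac{(1-\rho)\omega^2}{1-\epsilon}+\epsilon\bar\ell+2\omega\sqrt{\frac{\bar\ell}{1-\epsilon}}. \tag{6}$$

Equations (3) and (4) also give

$$\sqrt{U_J}\le\sqrt{(1+\rho+\rho\epsilon)\bar g}+\rho\omega,\qquad \sqrt{U_B}\le\sqrt{(1+\rho\epsilon)\bar\ell}+\rho\omega. \tag{7}$$

Suppose $f\ge0$, so that $\bar\ell\le(1-\rho)\bar g$. For $\epsilon\le1/15$,

$$20(1+\rho+\rho\epsilon)+(1+\rho\epsilon)(1-\rho)\le21(1+\rho).$$

Lemma 1(ii), (7) and the triangle inequality therefore imply

$$\omega\le\eta\{\sqrt{(1+\rho)\bar g}+\rho\omega\},\qquad \eta^2=\frac{21\epsilon^2}{(1-\epsilon)^2}\le\frac3{28}.$$

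In particular $\bar g>0$, since otherwise $\omega=0$ and $U_J=0$. Using $(1-\eta\rho)^2\ge(1-\eta^2)(1-\rho^2)$, we get

$$\frac{(1-\rho)\omega^2}{1-\epsilon}\le\frac{\eta^2\bar g}{(1-\eta^2)(1-\epsilon)}\le\frac9{70}\bar g.$$

Substitution into (6) gives $f'\le\big(-1+\frac9{70}+\frac1{15}+2\sqrt{9/70}\big)\bar g<0$.

If $f(\rho_1)\le0\le f(\rho_2)$ with $\rho_1<\rho_2$, then $f$ would have a positive interior maximum on $[\rho_1,\rho_2]$. That is impossible, which proves (b).

*(c)* At $\rho=1$, the claim follows from $A\subseteq S$. For $s>0$,

$$V(m)=\sup_v\Big\{2v^\top u-v^\top\Sigma v-s\sum_iv_i^2/m_i\Big\},$$

with $v_i=0$ required when $m_i=0$. The expression is jointly concave in $(v,m)$, so $V$ is concave. For uniform $p$, symmetry gives $\mathbb E[m\mid S]=\mathbf 1_S$. Jensen's inequality finishes the proof. □

**The order in Theorem 1(a).** Let $n\ge4$. Take $n$ perfectly correlated constructs of utility $1$, and $n+1$ further uncorrelated constructs of utility $1/\sqrt2$. Set $K=2n$ and let $\kappa\to\infty$. Here $\epsilon=n-1$.

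With $\Sigma$ replaced by $I$, the restart value is $2n\rho\,\mathbb E[(1+\rho\operatorname{Bin}(2n-1,1/n))^{-1}]\ge2n\rho/(1+2\rho)$. The no-repeat value is $3n\rho/2$. Thus $\rho_0>1/7$ for large $\kappa$. With the true $\Sigma$, the limiting values are at most $1$ and at least $n\rho/2$, respectively. Hence $\Delta(3/n)<0$ for large $\kappa$.

## B AN UPPER BOUND ON THE NUMBER OF BOUNDARIES

**Setup.** Let $a\le1\le b$ be the extreme eigenvalues of $\Sigma$. We may take $\chi=b/a$. Since $\epsilon\le b-a$, each of $b$, $1/a$, $\epsilon$ and $1+\epsilon/a$ is at most $\chi$. In this appendix, $\lesssim$ means an inequality up to a factor $(2\chi)^C$.

The *spectral measure* of a self-adjoint operator $\Gamma$ at $y$ assigns to each eigenvalue the squared norm of the projection of $y$ on its eigenspace. Let $\mu_W$ be the expected spectral measure of $M^{1/2}\Sigma_AM^{1/2}$ at $M^{1/2}u_A$. Let $\mu_O$ be that of $\Sigma_S$ at $u_S$, and put $\mu=\mu_W-\mu_O$. As a function of $s$, the difference $\Delta$ equals

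$$\Psi(s)=\int\frac{d\mu(\lambda)}{\lambda+s}.$$

Both measures are supported in $[a,\infty)$, and $\mu$ is nonnegative on $(b,\infty)$. Define

$$\Omega=|\Psi(0)|+|\Psi'(0)|,\qquad \Xi=\int\frac{(\lambda-1)^2}{\lambda^3}\,d(\mu_W+\mu_O).$$

**Lemma 3 (Limited cancellation).** *We have $\Omega>0$ and $\Xi\lesssim\Omega$.*

*Proof.* Put $U=X+U_B>0$. Lemma 1(ii) gives $\mathbb Ew^2\lesssim U$. For $\beta=\Sigma_A^{-1}u_A$, the identity $\beta-u_A=-\Sigma_A^{-1}D_Au_A$ gives

$$|\beta-u_A|\le w/a,\qquad |(D\beta)_S|\le\chi w.$$

The restart contribution to $\Xi$ is $\mathbb E[y^\top\Sigma_A^{-1}y]$, where $y=u_A-M^{-1}\beta$. Here $|y|\le|u_J|+w/a$. The no-repeat contribution is at most $a^{-3}\mathbb E|D_Su_S|^2$, and $|D_Su_S|\le w+\epsilon|u_B|$. Thus $\Xi\lesssim U$. It remains to prove $U\lesssim\Omega$.

Put $d=\Sigma_S^{-1}u_S-\beta$. Then $\Sigma_Sd=u_B-(D\beta)_B$, so $d^\top\Sigma\beta=0$ and

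$$L:=-\Psi(0)=\mathbb E[d^\top\Sigma d].$$

The same identity gives $U_B\le2bL+2\chi^2\mathbb Ew^2$. Apply Lemma 1(ii) with $k=\lceil4\chi^4\rceil$ and absorb $U_B/2$ on the left. This yields $U_B\lesssim L+X$.

Differentiating (1), and using $d^\top\beta=-d^\top D\beta$, gives

$$\Psi'(0)=\mathbb E[|\beta+d|^2-\beta^\top M^{-1}\beta]\ge\tfrac12\mathbb E|\beta_J|^2-2\chi\sqrt{L\,\mathbb Ew^2/a}.$$

By Lemma 1(iii), $X\lesssim|\Psi'(0)|+\sqrt{LU}$. Consequently $U\lesssim\Omega+\sqrt{\Omega U}$, which implies $U\lesssim\Omega$. □

**Lemma 4 (Test functions).** *Suppose $h$ is $C^2$ on $[a,2b]$, with $|h|,|h'|,|h''|\le\delta$ there, and $|h(\lambda)|\le\delta/\lambda$ for $\lambda>2b$. Then $|\int h\,d\mu|\lesssim\delta\Omega$.*

*Proof.* Choose $l(\lambda)=\alpha_1/\lambda+\alpha_2/\lambda^2$ to match $h$ and $h'$ at $1$. Then $|\alpha_1|,|\alpha_2|\le3\delta$, so $|\int l\,d\mu|\le3\delta\Omega$. We also have

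$$|h(\lambda)-l(\lambda)|\lesssim\delta(\lambda-1)^2/\lambda^3.$$

On $[a,2b]$ this follows from Taylor's theorem. Beyond $2b$ it follows from $(\lambda-1)^2/\lambda^3\ge1/(4\lambda)$. Now apply Lemma 3. □

**Proof of Theorem 2(a).** Suppose $\Psi$ has distinct positive zeros $s_1,\dots,s_n$, with $n\ge1$. By partial fractions, $\mu$ annihilates $P(\lambda)/\prod_j(\lambda+s_j)$ for every polynomial $P$ of degree below $n$.

Fix $\sigma\in[0,a]$. For $r\in\{n-1,n\}$, define

$$P_r(\lambda)=\frac{T_r\big(\frac{2b+a-2\lambda}{2b-a}\big)}{T_r\big(\frac{2b+a+2\sigma}{2b-a}\big)},\qquad h_r(\lambda)=\frac{P_r(\lambda)}{\lambda+\sigma}\prod_{j=1}^n\frac{s_j-\sigma}{s_j+\lambda}.$$

Since $P_r(-\sigma)=1$, the function $1/(\lambda+\sigma)-h_r(\lambda)$ has the annihilated form. Hence $\Psi(\sigma)=\int h_r\,d\mu$ for both values of $r$.

On $(2b,\infty)$ the two functions have opposite constant signs, or both vanish, and $\mu$ is nonnegative. Therefore $\Psi(\sigma)$ lies between the two truncated integrals $\int_{[a,2b]}h_r\,d\mu$.

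On $[a,2b]$,

$$|P_r|\le2\Big(\frac{\sqrt{2\chi}-1}{\sqrt{2\chi}+1}\Big)^r\le6e^{-n/\sqrt\chi}.$$

Each factor in the product defining $h_r$ has modulus at most one. The first two derivatives of that product are bounded by $n/a$ and $n(n+1)/a^2$. Markov's inequality thus gives $|h_r|,|h_r'|,|h_r''|\lesssim n^4e^{-n/\sqrt\chi}$. Applying Lemma 4 to $h_r\mathbf 1_{[a,2b]}$ yields

$$|\Psi(\sigma)|\lesssim n^4e^{-n/\sqrt\chi}\,\Omega\qquad(0\le\sigma\le a). \tag{8}$$

Lemma 4 also gives

$$|\Psi(\sigma)-\Psi(0)-\sigma\Psi'(0)|=\sigma^2\Big|\int\frac{d\mu}{\lambda^2(\lambda+\sigma)}\Big|\le(2\chi)^C\sigma^2\Omega.$$

Choose $\sigma=\min\{a,(2\chi)^{-C}/2\}$. Then $|\Psi'(0)|\le(|\Psi(\sigma)|+|\Psi(0)|)/\sigma+\Omega/2$. Combining this with (8) and cancelling $\Omega>0$, we get $e^{n/\sqrt\chi}\lesssim n^4$. Hence $n\le C\sqrt\chi\log(2\chi)$. The point $s=0$ adds at most one zero. □

## C MODELS WITH MANY BOUNDARIES

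**Limiting models.** Fix a large $\chi$. A *component* consists of finitely many intensities $\theta_k>0$, a real vector $q$ with one entry per intensity, and a positive semidefinite matrix $G$ of the same dimension with $\|G\|\le\chi/2$. Let $n_k\sim\operatorname{Poisson}(\theta_k)$, and put

$$\pi_k=1-e^{-\theta_k},\qquad \Pi=\operatorname{diag}(\pi_k),\qquad R(s)=\operatorname{diag}\Big(\mathbb E\frac{n_k}{n_k+s}\Big).$$

Take one copy of $\ell^2(\{1,2,\dots\})$ for each $k$. On their direct sum, let $\mathsf M$ multiply coordinate $j$ by $j$. Let the $k$-th column of $Y$ have entries $\sqrt{j\Pr(n_k=j)}$ in copy $k$ and vanish elsewhere. Then $Y^\top Y=\operatorname{diag}(\theta_k)$ and $Y^\top(\mathsf M+s)^{-1}Y=R(s)$.

Let $\nu_W$ be the spectral measure of $\mathsf M+YGY^\top$ at $Yq$. Let $\nu_O$ be that of $I+\Pi^{1/2}G\Pi^{1/2}$ at $\Pi^{1/2}q$. Both are discrete measures on $[1,\infty)$. Write $\hat\nu(s)=\int d\nu/(\lambda+s)$ for the transform of a measure $\nu$. Woodbury's identity gives

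$$\hat\nu_W(s)=q^\top(R(s)^{-1}+G)^{-1}q,\qquad \hat\nu_O(s)=q^\top((1+s)\Pi^{-1}+G)^{-1}q. \tag{9}$$

The *measure of the component* is

$$\nu=\nu_W-\nu_O-\sum_kq_k^2(\theta_k-\pi_k)\,\delta_1.$$

It has total mass zero. These measures form a convex cone, because we can rescale $q$ and take direct sums of components.

**Lemma 5 (Realisation).** *Given a component and finitely many points $s>0$, a positive multiple of $\Delta$ approximates $\hat\nu$ arbitrarily well at those points in some finite model. The model can have condition number at most $\chi$, arbitrarily small pairwise correlations, and $p_i\propto u_i^\kappa$ with $\kappa>0$.*

*Proof.* For large $L$, form groups of sizes $L_k=\lceil Lq_k^2+\sqrt L\rceil$. Let column $k$ of $\Phi$ be the indicator of group $k$, divided by $\sqrt{L_k}$ and given the sign of $q_k$ (positive if $q_k=0$). Use $I+\Phi G\Phi^\top$, with its diagonal reset to one, as the correlation matrix.

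All entries of $\Phi G\Phi^\top$ tend to zero as $L\to\infty$. The reset therefore changes the matrix by $o(1)$ in norm and changes values by a factor $1+o(1)$. The condition number is eventually at most $\chi$.

Give each construct in group $k$ probability $\theta_k/K$. Share the remaining probability equally among $K^4$ additional *filler* constructs, each uncorrelated with all others. Initially set all utilities to one.

First let $K\to\infty$ with $L$ fixed. The group counts converge to independent Poisson variables, and the contribution of the groups to value is bounded. A filler repeats with probability $O(K^{-2})$, which changes expected value by $O(K^{-1})$. Otherwise the size of $B$ equals the number of repeats in the groups, which has bounded second moment. Each additional no-repeat draw belongs to a group with probability $O(K^{-1})$. Thus $B$ consists of fillers with probability tending to one, and

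$$\Delta\longrightarrow\mathbb E[V(m)-V(\mathbf 1_A)]-\frac{\sum_kL_k(\theta_k-\pi_k)}{1+s},$$

where the expectation involves only the groups, with Poisson counts.

Before the diagonal reset, Woodbury's identity gives $V(m)=\tilde q^\top\hat R(I+G\hat R)^{-1}\tilde q$. Here $\tilde q_k=\pm\sqrt{L_k}$, and the diagonal matrix $\hat R$ holds the group averages of $m_i/(m_i+s)$. The same formula applies to $\mathbf 1_A$. Divide by $L$ and let $L\to\infty$. The law of large numbers, bounded convergence and (9) give the limit $\hat\nu(s)$.

Finally fix sufficiently large $L$ and $K$, and replace the utilities by $p_i^{1/\kappa}$. These tend to one as $\kappa\to\infty$, so the approximation persists. Rescaling makes them valid correlations. □

**Lemma 6 (Exponential moments).** *Let $F$ be bounded and self-adjoint, with $\|e^{\mathsf M}F\|\le L$ and $|e^{\mathsf M}y|\le L$. If the spectral measure $\nu'$ of $\mathsf M+F$ at $y$ is supported in $[1,\infty)$, then $\int e^{\lambda/2}d\nu'$ is bounded in terms of $L$ alone.*

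*Proof.* Use $\mathsf M^j\preceq j!\,e^{\mathsf M}$ in the identity

$$(\mathsf M+F)^jy=\mathsf M^jy+\sum_{i<j}\mathsf M^{j-1-i}F(\mathsf M+F)^iy.$$

The numbers $\alpha_j=|(\mathsf M+F)^jy|/j!$ satisfy $\alpha_0\le L$ and $\alpha_j\le L+(L/j)\sum_{i<j}\alpha_i$. They therefore grow at most polynomially, with a bound depending only on $L$. Finally, $\int e^{\lambda/2}d\nu'\le L\sum_j2^{-j}\alpha_j$. □

In particular, every component has finite moments of all orders.

**Lemma 7 (Free moments).** *If $c$ is sufficiently small, $\chi$ is sufficiently large and $n=\lfloor c\sqrt\chi\log\chi\rfloor$, then the vectors $(\int\lambda^jd\nu)_{j=1}^n$ of components fill $\mathbb R^n$.*

*Proof.* Otherwise their convex cone lies in a closed half-space through the origin. Since each $\nu$ has mass zero, there is then a nonzero polynomial $P$ of degree at most $n$ such that

$$P(1)=0,\qquad \int P\,d\nu_W\ge\int P\,d\nu_O\quad\text{for every component}. \tag{10}$$

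Put $T=\sup_{\lambda\ge1}P(\lambda)e^{-\lambda/8}\ge0$, $b=\chi/5$ and $k=1+n/\sqrt b$. We first bound the growth of $P$, and then construct a component violating (10).

*Step 1: isolating one large eigenvalue.* Call $\lambda>0$ *regular* if $|\lambda-j|\ge e^{-j}$ for all integers $j\ge1$. Half-integers are regular, and the irregular set has length below two.

Use two intensities, $\theta_1=1$ and $\theta_2=2$. For regular $\lambda$ we have $|\lambda/(\lambda-j)|\le1+je^j$. The Poisson tails and dominated convergence therefore give

$$\|e^{2\mathsf M}\lambda(\lambda-\mathsf M)^{-1}Y\|\le C,\qquad \lambda(\lambda-\mathsf M)^{-1}Y\to Y \tag{11}$$

as $\lambda\to\infty$ through regular values.

Given a large regular $\lambda$ and any $\lambda'$ with $|\lambda-2\lambda'|\le1$, we seek $g\in\mathbb R_+^2$ such that

$$g^\top\Pi g=\lambda'-1,\qquad g^\top Y^\top(\lambda-\mathsf M)^{-1}Yg=1.$$

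These equations are linear in $g_1^2/\lambda$ and $g_2^2/\lambda$. By (11) they converge to

$$\pi_1z_1+\pi_2z_2=1/2,\qquad z_1+2z_2=1.$$

This system has a unique solution, which is positive because $1/\pi_1<2<2/\pi_2$. It satisfies $z_1+z_2<1$. Thus $g$ exists for large $\lambda$, with $|g|^2\le\lambda$. For $\lambda\le2b+1$, the matrix $G=gg^\top$ is admissible.

Put $v=Yg$, and let $\xi$ be the unit vector along $(\lambda-\mathsf M)^{-1}v$. Then $\xi$ is an eigenvector of $\mathsf M+vv^\top$ with eigenvalue $\lambda$. By (11), $|e^{2\mathsf M}\xi|\le C$ and $\xi\to Y(\sqrt{z_1},\sqrt{z_2})^\top$.

With $\bar m=\xi^\top\mathsf M\xi\le C$, the second equation for $g$ gives $v=(\lambda-\mathsf M)\xi/\sqrt{\lambda-\bar m}$. Hence

$$F:=vv^\top-\lambda\xi\xi^\top=\frac{\lambda\bar m\,\xi\xi^\top-\lambda\mathsf M\xi\xi^\top-\lambda\xi\xi^\top\mathsf M+\mathsf M\xi\xi^\top\mathsf M}{\lambda-\bar m}$$

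satisfies $\|e^{\mathsf M}F\|\le C$. The operators $\mathsf M+F$ and $\mathsf M+vv^\top$ agree on $\xi^\perp$. For bounded $q$, Lemma 6 therefore gives

$$\nu_W=\alpha\delta_\lambda+\nu',\qquad \alpha=(\xi^\top Yq)^2,\qquad \int e^{t/2}d\nu'(t)\le C.$$

The measure $\nu_O$ is supported on $\{1,\lambda'\}$. Its mass at $\lambda'$ is $\alpha'=(g^\top\Pi q)^2/(g^\top\Pi g)$.

The linear forms whose squares are $\alpha$ and $\alpha'$ converge to $\sum_i\sqrt{z_i}\,\theta_iq_i$ and $\sqrt2\sum_i\sqrt{z_i}\,\pi_iq_i$. These are linearly independent. We can thus choose bounded $q$ to obtain either $(\alpha,\alpha')=(1,0)$ or $(\alpha,\alpha')=(0,1)$.

Condition (10) implies $\alpha P(\lambda)+CT\ge\alpha'P(\lambda')$. For a given $\lambda'$, take $\lambda$ to be a half-integer nearest to $2\lambda'$. For a given regular $\lambda$, take $\lambda'=\lambda/2$. For an absolute $C_0$, the two choices of $q$ then give

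$$P\le CT\ \text{ on }[C_0,b],\qquad P\ge-CT\ \text{ at the regular points of }[C_0,b]. \tag{12}$$

*Step 2: growth of $P$.* By (12) and Remez's inequality, $\sup_{[0,b]}|P|\le Te^{Ck}$. In particular $T>0$, and we normalise $T=1$. Bernstein's inequality gives

$$|P(z)|\le\exp(Ck+2k\sqrt{|z|})\qquad(z\in\mathbb C). \tag{13}$$

Since $k\le\log\chi$, this implies $P(\lambda)e^{-\lambda/8}<1/2$ for $\lambda\ge b$ when $\chi$ is large. The supremum defining $T$ is therefore attained at some $\lambda_1\in[1,b]$. There $P(\lambda_1)=e^{\lambda_1/8}\ge1$, and (12) shows that $\lambda_1\le C$.

*Step 3: a prescribed first-order effect.* Define $\varphi_*$ near infinity by $\varphi_*(s)\sim1/s$ and

$$\frac{s(1+s)}{2+s}\varphi_*(s)^2=\frac2{1+s}-\frac1{\lambda_1+s}. \tag{14}$$

Explicitly,

$$\varphi_*(s)=\frac1s\sqrt{\frac{s(2+s)(s+2\lambda_1-1)}{(1+s)^2(s+\lambda_1)}}.$$

This is analytic for $|s|>2\lambda_1$. Thus $\varphi_*(s)=\sum_{j\ge0}(-1)^ja_js^{-j-1}$, with real coefficients $|a_j|\le C^{j+1}$.

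Let $H$ be the $d\times d$ matrix, indexed from zero, with $3$ on the diagonal and $1$ on the adjacent diagonals. Its spectrum lies in $[1,5]$. The recurrence $e_{j+1}=(H-3)e_j-e_{j-1}$, with $e_{-1}=0$, expresses the basis vector $e_j$ as a monic polynomial of degree $j$ in $H$ applied to $e_0$. The absolute values of its coefficients sum to at most $5^j$. Consequently there is $y\in\mathbb R^d$ with

$$e_0^\top H^jy=a_j\quad(j<d),\qquad |y|\le C^d.$$

Put $\varphi(s)=e_0^\top(H+s)^{-1}y$. Its first $d$ Laurent coefficients agree with those of $\varphi_*$, and for $j\ge d$ its coefficients are at most $5^jC^d$ in modulus. We can therefore fix an absolute half-integer $r>\max(6,2\lambda_1)$ such that

$$|\varphi-\varphi_*|\le2^{-d}\quad\text{on }|s|=r. \tag{15}$$

For small $\theta>0$, define a component by

$$\theta_0=\theta,\qquad \theta_j=\theta^2\ \ (1\le j<d),\qquad G=\Pi^{-1/2}(H-I)\Pi^{-1/2},\qquad q=\Pi^{-1/2}y.$$

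Then $G\succeq0$ and $\|G\|\le8\theta^{-2}$.

On $|s|=r$, the ratios $j/(j+s)$ are bounded uniformly in the positive integer $j$. Conditional on $n_0\ge1$, the probabilities of $n_0=1$ and $n_0=2$ are $1-\theta/2+O(\theta^2)$ and $\theta/2+O(\theta^2)$. It follows that

$$\Pi R(s)^{-1}=(1+s)I-\frac\theta2\frac{s(1+s)}{2+s}e_0e_0^\top+O(\theta^2)$$

in operator norm, uniformly in $d$. Expanding the inverse in (9) gives

$$\hat\nu_W(s)-\hat\nu_O(s)=\frac\theta2\frac{s(1+s)}{2+s}\varphi(s)^2+O(\theta^2|y|^2). \tag{16}$$

These transforms are meromorphic, and (16) shows that they have no pole on the circle. Multiply by $P(-s)/(2\pi i)$ and integrate around it. The right side of (14) contributes $2P(1)-P(\lambda_1)\le-1$. By (13) and (15),

$$\int_{\lambda<r}P\,d(\nu_W-\nu_O)\le\frac\theta2(-1+e^{Ck}2^{-d})+e^{Ck}\theta^2|y|^2. \tag{17}$$

*Step 4: the remaining mass.* Integrating (16) without the factor $P(-s)$ gives

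$$\nu_W([1,r))=|y|^2+\theta y_0^2/2+O(\theta^2|y|^2).$$

The total mass $\sum_jy_j^2\theta_j/\pi_j$ has the same expansion. Hence $\nu_W((r,\infty))\le C\theta^2|y|^2$.

The operator $\tilde Y=Y\Pi^{-1/2}$ satisfies $\|e^{\mathsf M}\tilde Y\|\le C$, since its columns have disjoint supports and $\mathbb E[n_je^{2n_j}\mid n_j\ge1]\le C$. Also $YGY^\top=\tilde Y(H-I)\tilde Y^\top$ and $Yq=\tilde Yy$. Lemma 6 gives $\int e^{\lambda/2}d\nu_W\le C|y|^2$. Since $T=1$, Hölder's inequality yields

$$\int_{\lambda>r}P\,d\nu_W\le\int_{\lambda>r}e^{\lambda/8}d\nu_W\le C\theta^{3/2}|y|^2. \tag{18}$$

Choose $d=\lceil C'k\rceil$, and then $\theta=e^{-C''k}$, with sufficiently large absolute constants $C'$ and $C''$. Because $|y|\le C^d$, the sum of the bounds in (17) and (18) is negative. Finally, $k\le1+\sqrt5\,c\log\chi$. For small $c$ and large $\chi$, this gives $\|G\|\le8e^{2C''k}\le\chi/2$. The component is admissible and contradicts (10). □

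**Proof of Theorem 2(b).** Take $n$ as in Lemma 7, and fix $2n$ components whose moment vectors are the coordinate vectors and their negatives. For $0<\eta<1$, a nonnegative combination of their measures gives a component with

$$\sum_{j=1}^n(-t)^j\int\lambda^jd\nu=t\prod_{j=1}^{n-1}(t-j\eta).$$

The coefficients of this combination are bounded independently of $\eta$, and so is $\int\lambda^{n+1}d|\nu|$. With $t=1/s$, it follows that

$$s\hat\nu(s)=\int\frac{d\nu}{1+t\lambda}=t\prod_{j=1}^{n-1}(t-j\eta)+O(t^{n+1}),$$

with an implied constant independent of $\eta$.

At $t=(j-\frac12)\eta$, for $j=1,\dots,n$, the polynomial alternates in sign and has modulus at least $(\eta/2)^n$. For sufficiently small $\eta$ it dominates the remainder. Lemma 5 transfers these strict signs to a finite model, giving at least $n-1$ sign changes. □

**Proof of Proposition 1.** Let $\nu_1$ and $\nu_2$ be finitely supported positive measures on $(0,\infty)$, of masses $1$ and $\tau\in(0,1)$. We construct models whose value ratio tends to $\hat\nu_1(s)/\hat\nu_2(s)$ for every $s>0$. By approximation, assume $\nu_1=h^{-1}\sum_{j=1}^h\delta_{\lambda_j}$.

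For large $K$, use three classes of constructs, with no correlation between different pairs, blocks or classes.

- The first class has $h$ pairs of utility $1$. Pair $j$ has correlation $-1+2h\lambda_j/K$.
- The second has $K-2h$ constructs of utility $\sqrt\tau$. Divide them into blocks with sizes asymptotically proportional to the atom masses of $\nu_2$. A block of size $l$ assigned to the atom $\lambda$ has common correlation $(\lambda-1)/(l-1)$.
- The third is one construct of smaller utility.

The correlation matrix is positive definite for large $K$. Let $\kappa\to\infty$ first. Restarts then sample uniformly from the first class, and the no-repeat policy takes exactly the first two classes.

Now let $K\to\infty$. Each first-class restart count is asymptotic in probability to $K/(2h)$. Inverting the $2\times2$ matrix in (1) shows that pair $j$ contributes $K/\{h(\lambda_j+s)\}+o(K)$. Since $V/K\le1/s$, we obtain $\mathbb EV(m)/K\to\hat\nu_1(s)$.

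Under no-repeat, each pair contributes at most $2/s$. A block contributes $l\tau/(\lambda+s)$, because its all-ones vector has eigenvalue $\lambda$. Thus $\mathbb EV(\mathbf 1_S)/K\to\hat\nu_2(s)$, as required.

*(a)* For distinct $s_1,\dots,s_n$, the functions $1,1/(\lambda+s_1),\dots,1/(\lambda+s_n)$ are linearly independent on $(0,\infty)$. Some finitely supported signed measure therefore has positive total mass and the prescribed transform signs. Write it as a difference of two nonzero positive measures and normalise the first to have mass one.

*(b)* Use the normalised positive and negative parts of $\sum_{j=1}^{2n}(-t)^j\delta_{t^{4j}}$, with $t$ large. At $s=t^{4i+2}$, term $i$ of the transform has modulus asymptotic to $t^{-3i-2}$. Every other term has modulus at most $t^{-3i-3}$. The ratios therefore tend alternately to zero and infinity as $t\to\infty$. □
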